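# The attainable rates of the barycentric projected-subgradient algorithm on Lipschitz strongly monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barycentric algorithm of Hieu and Moudafi averages two projections instead of projecting an average. We determine what this costs when the diagonal subgradients are Lipschitz, their sum is strongly monotone, and the stepsizes $\alpha_n$ have order $n^{-\theta}$, $0<\theta<1$. Let $\omega$ be continuous and strictly increasing, with $\omega(0)=0$ and $\omega(a)/a$ nonincreasing. We prove that some such problem has error asymptotic to $\omega(\alpha_n)$ if and only if $\int_0^1\omega(a)^2a^{-2}\,da<\infty$. All these rates occur on cones in $\mathbb R^3$, with one fixed pair of affine operators. A Hölder error bound of exponent $h$ for normal vectors gives the rate $O(\alpha_n^{1/(2-h)})$. In particular, the sharp worst-case order is $\alpha_n$ on polyhedra and $\alpha_n^{2/3}$ on cones of positive semidefinite matrices.

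**Keywords.** Barycentric algorithm; Convergence rate; Equilibrium problem; Error bound; Splitting algorithm.

**2020 Mathematics Subject Classification.** 90C33, 65K15, 47J25.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$, two bifunctions $f_1,f_2:C\times C\to\mathbb R$, and the equilibrium problem for $f=f_1+f_2$:
$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C. \tag{EP}$$
Barycentric methods, such as the proximal scheme of Lehdili and Lemaire [10], process the components separately and average the results. For (EP), Moudafi [14] averaged two resolvents,
$$x_{n+1}=\tfrac12\big(J^{f_1}_{r_n}(x_n)+J^{f_2}_{r_n}(x_n)\big). \tag{SPPM}$$
Anh and Hai [1] replaced the resolvents by convex programs (see also Duc and Le [6]):
$$x_{n+1}=\tfrac12\sum_{i=1}^2\arg\min_{y\in C}\big\{\lambda_nf_i(x_n,y)+\tfrac12\|y-x_n\|^2\big\}. \tag{PSM}$$
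Hieu and Moudafi [8] reduced the work to two projections. With diagonal subgradients $F_i(x)\in\partial f_i(x,\cdot)(x)$, their step is
$$x_{n+1}=\tfrac12\big(P_C(x_n-\alpha_nF_1(x_n))+P_C(x_n-\alpha_nF_2(x_n))\big). \tag{BPS}$$

Suppose that $F_1,F_2$ are Lipschitz, $F=(F_1+F_2)/2$ is strongly monotone, and $\alpha_n$ has order $n^{-\theta}$ with $0<\theta<1$. The unsplit iteration $x_{n+1}=P_C(x_n-\alpha_nF(x_n))$ then converges faster than every power of $n$. Any slower behavior of (BPS) is therefore caused by the barycenter. We ask: *which rates can the barycenter produce, and what property of $C$ selects them?*

The standard Fejér estimate gives $\|x_n-x^*\|=O(\sqrt{\alpha_n})$, and we know of no finer published bound for (BPS) on a general convex set. For averaged proximal steps, the same order follows under strong convexity from the approximation bound for the proximal average [18, 12]. Yuan, Zaheer and Reddi [19] observed that averaging projected points moves them off the boundary, and called this the curse of primal averaging. In smooth unconstrained federated averaging, the bias has an expansion that begins at first order in the stepsize [13].

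Under the assumptions above, we obtain the following answers.

* A regular rate $\omega(\alpha_n)$, no faster than $\alpha_n$, occurs if and only if $\int_0^1\omega(a)^2a^{-2}da<\infty$ (Theorem 3.1). Thus every power $\alpha_n^\gamma$ with $1/2<\gamma\le1$ occurs, and $\sqrt{\alpha_n}\,\log^{-q}(1/\alpha_n)$ occurs exactly when $q>1/2$.
* An error bound of exponent $h$ for the decompositions of $-F(x^*)$ into two normal vectors gives the rate $O(\alpha_n^{1/(2-h)})$ (Theorem 3.2). At the apex of a cone, this error bound is equivalent to the corresponding uniform estimate for constant stepsizes (Theorem 3.3).
* The sharp worst-case order is $\alpha_n$ on polyhedra and $\alpha_n^{2/3}$ on semidefinite cones (Corollary 5.1).

Several ingredients have earlier sources. The fixed points of related backward schemes were studied in [11, 3]. Lemma 3.2 adapts an argument of Crandall and Pazy [5], from which a little-$o$ improvement for fixed points is to be expected. Error bounds and converse theorems are familiar in regularization theory [7, 15], and our semidefinite estimate follows Sturm [17]. Siegel and Wojtowytsch [16] described the decay of convex gradient flows by an integrability condition. Our contributions are the exact integral test, its realization in dimension three, and the sharp rates for the iterates of (BPS).

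Section 2 collects the tools and Section 3 proves the main theorems. Section 4 discusses their scope, and Section 5 treats particular feasible sets.

## 2. Preliminaries

We write $N_C(y)$ for the normal cone at $y\in C$, and $C^\circ$ for the polar of a cone $C$. The next facts can be found in [2].

**Lemma 2.1.** (i) *$P_C$ and $I-P_C$ are nonexpansive.*

(ii) *$P_C(y+v)=y$ if and only if $v\in N_C(y)$.*

(iii) *$N_C$ is monotone.*

(iv) *If $C$ is a cone, then $N_C(y)=C^\circ\cap y^\perp$. In particular, $N_C(sy)=N_C(y)$ for $s>0$.*

A formula containing $\pm$ is asserted for both signs. If $m\pm w\in N_C(z\pm q)$ and $m'\pm w'\in N_C(z'\pm q')$, then averaging the two monotonicity inequalities gives
$$\langle m-m',z-z'\rangle+\langle w-w',q-q'\rangle\ge0. \tag{2.1}$$

**Definition 2.1.** A *rate function* is a continuous increasing bijection $\omega$ of $[0,\infty)$ such that $\omega(a)/a$ is nonincreasing.

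Only the values near zero matter, since a function with these properties near zero can be continued linearly. Every rate function satisfies
$$\min\{1,s\}\,\omega(a)\le\omega(sa)\le\max\{1,s\}\,\omega(a),\qquad s>0. \tag{2.2}$$

**Lemma 2.2.** (i) (Hoffman [9]) *Let $\Pi\subset\mathbb R^d$ be a polyhedron and $A$ an affine map with a zero in $\Pi$. Then, for some $\kappa$, $\operatorname{dist}(u,\Pi\cap A^{-1}(0))\le\kappa\|Au\|$ for all $u\in\Pi$.*

(ii) (Łojasiewicz [4, Corollary 2.6.7]) *Let $g_1,g_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $g_2^{-1}(0)\subset g_1^{-1}(0)$. Then $|g_1|^q\le\kappa|g_2|$ for some $q,\kappa>0$.*

Below, $K$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the starting point, but not on the iteration index or on a variable stepsize.

**Lemma 2.3.** *Let $a_n=a_1n^{-\theta}$ with $a_1>0$ and $0<\theta<1$, and let $\nu>0$. Suppose that $u_n,s_n,s_n'\ge0$, that $\{u_n\}$ is bounded, and that $u_{n+1}\le(1-\nu a_n)u_n+a_ns_n+s_n'$ for large $n$. Then, for large $n$,*
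$$u_n\le Ke^{-cn^{1-\theta}}+\frac1\nu\max_{n/2\le k<n}s_k+\sum_{n/2\le k<n}s_k'.$$

*Proof.* Iterate from $\lceil n/2\rceil$ and use the telescoping bound $\sum_k\nu a_k\prod_{k<j<n}(1-\nu a_j)\le1$. □

## 3. Rates of the barycentric algorithm

We use exact subgradients and the following parameters.

**A.** $\rho>0$ and $\beta_n=\beta n^{-\theta}$, where $\beta>0$ and $0<\theta<1$.

The data satisfy two hypotheses.

**B1.** $f(x,x)=0$ on $C$, and the selections $F_i(x)\in\partial f_i(x,\cdot)(x)$ are $L$-Lipschitz on $C$.

**B2.** $F=(F_1+F_2)/2$ satisfies $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $C$, where $0<\mu\le L$.

By the subgradient inequality, B2 holds whenever B1 holds and $f$ is strongly monotone. Put $G=(F_2-F_1)/2$, so that $F_1=F-G$ and $F_2=F+G$. Then
$$\|F(x)-F(y)\|^2+\|G(x)-G(y)\|^2\le L^2\|x-y\|^2. \tag{3.1}$$
By the contraction principle, there is a unique $x^*\in C$ with $m^*:=-F(x^*)\in N_C(x^*)$. It solves (EP), because $f(x^*,y)\ge2\langle F(x^*),y-x^*\rangle\ge0$. Define
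$$T_ax=\tfrac12\big(P_C(x-aF_1(x))+P_C(x-aF_2(x))\big).$$

**Algorithm 3.1** ([8]). Choose $x_1\in C$. For $n\ge1$, compute
$$\alpha_n=\frac{\beta_n}{\max\{\rho,\|F_1(x_n)\|,\|F_2(x_n)\|\}},\qquad x_{n+1}=T_{\alpha_n}x_n.$$

**Theorem 3.1.** (i) *Under Conditions A and B,*
$$\|x_n-x^*\|=o(\sqrt{\alpha_n})\qquad\text{and}\qquad\sum_{n\ge1}\frac{\|x_n-x^*\|^2}{n\alpha_n}<\infty.$$

(ii) *Let $\omega$ be a rate function such that*
$$\int_0^1\frac{\omega(a)^2}{a^2}\,da<\infty. \tag{D}$$
*In $\mathbb R^3$, let $F_1(x)=x-e_1-e_2$, $F_2(x)=x-e_1+e_2$ and $f_i(x,y)=\langle F_i(x),y-x\rangle$. There is a closed convex cone $C_\omega\subset\mathbb R^3$ on which, for all parameters satisfying A and all starting points,*
$$\lim_{n\to\infty}\frac{\|x_n-x^*\|}{\omega(\alpha_n)}=1.$$

(iii) *If a rate function $\omega$ violates (D), then $\liminf_n\|x_n-x^*\|/\omega(\alpha_n)=0$ whenever A and B hold.*

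The proof compares $x_n$ with the fixed points of the maps $T_a$. Set $\bar a=\mu/(2L^2)$. Call $(a,z,p)$ a *balanced triple* if $0\le a\le\bar a$, $z\pm ap\in C$, and
$$-F(z)\pm(G(z)-p)\in N_C(z\pm ap).$$
For $a>0$, this says that $z=T_az$ and that the two projections are $z\pm ap$. By Lemma 2.1(i) and (3.1),
$$\|T_ax-T_ay\|^2\le(1-2\mu a+L^2a^2)\|x-y\|^2.$$
So each $a\in(0,\bar a]$ has exactly one balanced triple $(a,z_a,p_a)$, and $z_a$ is the limit of (BPS) with constant stepsize $a$. Write
$$m_a=-F(z_a),\qquad w_a=G(z_a)-p_a.$$
Lemma 2.1(i), applied to the two points being projected, gives
$$\|p_a\|\le\|G(z_a)\|,\qquad\|w_a\|\le\|G(z_a)\|. \tag{3.2}$$
For $a=0$, the balanced triples are $(0,x^*,G(x^*)-w)$ with $w$ in the closed convex set
$$S=\{w\in H:\ m^*\pm w\in N_C(x^*)\}.$$
This set contains $0$. It lists the ways of writing $m^*$ as the midpoint of two normal vectors.

**Lemma 3.1.** *If $(a,z,p)$ is balanced, $x\in C$ and $0<\alpha\le\bar a$, then*
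$$\|T_\alpha x-z\|^2\le(1-\mu\alpha)\|x-z\|^2+2(\alpha-a)^2\|p\|^2.$$

*Proof.* By Lemma 2.1(ii),
$$z\pm ap=P_C\big(z-\alpha F(z)\pm(\alpha G(z)+(a-\alpha)p)\big).$$
Convexity of the squared norm, nonexpansiveness and the parallelogram law bound $\|T_\alpha x-z\|^2$ by
$$\|x-z-\alpha(F(x)-F(z))\|^2+\|\alpha(G(x)-G(z))+(\alpha-a)p\|^2.$$
By B2 and (3.1), this is at most $(1-2\mu\alpha+2L^2\alpha^2)\|x-z\|^2+2(\alpha-a)^2\|p\|^2$. Finally, $2L^2\alpha\le\mu$. □

The triple $(0,x^*,G(x^*))$ gives the standard estimate
$$\|T_\alpha x-x^*\|^2\le(1-\mu\alpha)\|x-x^*\|^2+2\alpha^2\|G(x^*)\|^2. \tag{3.3}$$
Hence $\|z_a-x^*\|^2\le Ka$, and $p_a$ is bounded by (3.2).

**Lemma 3.2.** *Let $(a,z,p)$ and $(b,z',p')$ be balanced, with $a<b$ and $\|p\|,\|p'\|\le P$. Let $\Gamma\ge0$ be the left side of (2.1) for their points and normal vectors. Then*
$$2\Gamma+\mu\|z-z'\|^2+\frac{a+b}2\|p-p'\|^2\le(b-a)\big(\|p\|^2-\|p'\|^2\big)+\frac{2L^2P^2}\mu(b-a)^2.$$

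*Proof.* Let $\Delta$ denote an unprimed quantity minus the primed one. Put $s=(a+b)/2$ and $\bar p=(p+p')/2$. Then $ap-bp'=s\Delta p-(b-a)\bar p$, and
$$\Gamma=-\langle\Delta F,\Delta z\rangle+\langle\Delta G-\Delta p,\ s\Delta p-(b-a)\bar p\rangle.$$
Therefore
$$\Gamma+\mu\|\Delta z\|^2+s\|\Delta p\|^2\le\frac{b-a}2\big(\|p\|^2-\|p'\|^2\big)+sL\|\Delta z\|\|\Delta p\|+(b-a)LP\|\Delta z\|.$$
Since $s\le\bar a$, the second term on the right is at most $\frac s2\|\Delta p\|^2+\frac\mu4\|\Delta z\|^2$. The third is at most $\frac\mu4\|\Delta z\|^2+L^2P^2(b-a)^2/\mu$. Rearrange and multiply by two. □

Take $P=\sup_a\|p_a\|$ and define $Q(a)=\|p_a\|^2-2L^2P^2a/\mu$ on $(0,\bar a]$, with $Q(a)=Q(\bar a)$ for $a>\bar a$. Lemma 3.2 gives
$$\mu\|z_a-z_b\|^2\le(b-a)(Q(a)-Q(b)),\qquad0<a<b\le\bar a. \tag{3.4}$$
Thus $Q$ is bounded and nonincreasing. Its increment
$$D(a)=Q(a)-Q(2a)$$
is bounded, nonnegative, and tends to zero as $a\to0$. Finally, set
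$$a_n=\frac{\beta_n}{\max\{\rho,\|F_1(x^*)\|,\|F_2(x^*)\|\}}.$$

**Lemma 3.3.** *Under A and B, $\alpha_n/a_n\to1$ and, for large $n$,*
$$\|x_n-z_{a_n}\|^2\le K\big(a_n^2+D(a_n)/n\big). \tag{3.5}$$
*If moreover $C$ is a cone and $x^*=0$, then*
$$\|x_n-z_{a_n}\|\le o(1)\,\|z_{a_n}\|+Ke^{-cn^{1-\theta}}. \tag{3.6}$$

*Proof.* Since $\alpha_n\le\beta_n/\rho\to0$, inequality (3.3) eventually gives
$$\|x_{n+1}-x^*\|^2\le\max\{\|x_n-x^*\|^2,K\alpha_n\}.$$
So $\{x_n\}$ is bounded and $ca_n\le\alpha_n\le Ka_n$. Now (3.3) and Lemma 2.3 give $x_n\to x^*$. By B1,
$$|\alpha_n-a_n|\le a_nL\|x_n-x^*\|/\rho, \tag{3.7}$$
and hence $\alpha_n/a_n\to1$.

For large $n$, put
$$t_n=\|x_n-z_{a_n}\|,\qquad E_n=\|z_{a_n}-x^*\|,\qquad\delta_n=\|z_{a_{n+1}}-z_{a_n}\|.$$
Lemma 3.1, (3.7) and $\|x_n-x^*\|\le t_n+E_n$ yield, for large $n$,
$$\|x_{n+1}-z_{a_n}\|^2\le(1-\mu a_n/2)t_n^2+Ka_n^2E_n^2.$$
Using $(u+v)^2\le(1+\varepsilon)u^2+(1+1/\varepsilon)v^2$ with $\varepsilon=\mu a_n/4$, we obtain
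$$t_{n+1}^2\le(1-\mu a_n/4)t_n^2+Ka_n^2E_n^2+K\delta_n^2/a_n. \tag{3.8}$$
Let $n/2\le k<n$. Then $a_n\le a_k\le2a_n$, $\ a_k/a_{k+1}-1\le1/k$, and $E_k^2\le Ka_n$. By (3.4),
$$\sum_{n/2\le k<n}\frac{\delta_k^2}{a_k}\le\frac Kn\sum_{n/2\le k<n}\big(Q(a_{k+1})-Q(a_k)\big)\le\frac KnD(a_n).$$
Lemma 2.3 with $s_k=Ka_kE_k^2$ and $s_k'=K\delta_k^2/a_k$ proves (3.5).

Now let $C$ be a cone and $x^*=0$. By Lemma 2.1(iv), $m_a\pm w_a\in N_C(z_a/a\pm p_a)$. Let $a<b\le\bar a$, and let $\Delta$ denote the value at $a$ minus the value at $b$. Multiplying (2.1) by $b$ gives
$$\langle\Delta F,\ \Delta z+(b/a-1)z_a\rangle\le b\langle\Delta G-\Delta p,\Delta p\rangle\le\frac{bL^2}4\|\Delta z\|^2\le\frac\mu8\|\Delta z\|^2.$$
It follows that
$$\|z_a-z_b\|\le\frac{2L}\mu\Big(\frac ba-1\Big)\|z_a\|.$$
Thus $E_k\le KE_n$ and $\delta_k\le KE_n/n$ for $n/2\le k<n$. Apply Lemma 2.3 to (3.8) with $s_k'=0$ and
$$s_k=K(a_kE_k^2+\delta_k^2/a_k^2)\le K\big(a_n+(na_n)^{-2}\big)E_n^2.$$
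Since $na_n\to\infty$, this proves (3.6). □

*Proof of Theorem 3.1.* The argument consists of four claims.

**Claim 1.** *Assertion (i) holds.*

Let $\widehat D(a)=\sum_{j\ge0}2^{-j/2}D(2^{-j}a)$, which tends to zero as $a\to0$. Since $z_{2^{-j}a}\to x^*$, (3.4) and the Cauchy–Schwarz inequality give
$$\|z_a-x^*\|^2\le\frac a\mu\Big(\sum_{j\ge1}2^{-j/2}\sqrt{D(2^{-j}a)}\Big)^2\le Ka\widehat D(a).$$
Combining this with (3.5) and $1/n\le Ka_n$, we get, for large $n$,
$$\|x_n-x^*\|^2\le Ka_n\big(a_n+\widehat D(a_n)\big). \tag{3.9}$$
This proves the little-$o$ estimate.

For an integer $l$, consider the indices $n$ with $2^{-l-1}<a_n\le2^{-l}$. The sum of their reciprocals is at most $1+\theta^{-1}\log2$. For these indices and any $s>0$,
$$D(sa_n)\le Q(s2^{-l-1})-Q(s2^{-l+1}).$$
Summing over $l$ telescopes, so $\sum_nD(sa_n)/n\le K$ with $K$ independent of $s$. Hence $\sum_n\widehat D(a_n)/n<\infty$. Since also $\sum_na_n/n<\infty$, (3.9) proves the claim.

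**Claim 2.** *Assertion (iii) holds.*

If the lower limit were positive, Claim 1 and (2.2) would give $\sum_n\omega(a_n)^2/(na_n)<\infty$. This implies (D), because
$$\int_{a_{n+1}}^{a_n}\frac{\omega(a)^2}{a^2}\,da\le\omega(a_n)^2\Big(\frac1{a_{n+1}}-\frac1{a_n}\Big)\le\frac{\omega(a_n)^2}{na_n}.$$

**Claim 3.** *Assume (D), and put $\ell(\eta)=\omega^{-1}(\eta)/\eta$ for $\eta>0$. Then $\psi(\eta)=\int_0^\eta ds/\ell(s)$ is finite and concave on $[0,\infty)$.*

The function $\ell$ is positive, continuous and nondecreasing, so only finiteness at zero needs proof. Splitting the integral at the points $\omega(2^{-j})$ gives
$$\int_0^{\omega(1)}\frac{s\,ds}{\omega^{-1}(s)}\le\sum_{j\ge0}2^j\omega(2^{-j})^2\le2\int_0^2\frac{\omega(a)^2}{a^2}\,da<\infty.$$

**Claim 4.** *Assertion (ii) holds for*
$$C_\omega=\{u\in\mathbb R^3:\ u_1+\psi(\eta)|u_2|+\eta u_3\le0\ \text{ for all }\eta\ge0\}.$$

Here $F(x)=x-e_1$ and $G\equiv e_2$. Taking $\eta=0$ shows that $e_1\in C_\omega^\circ$, so $x^*=0$. We compute the balanced triples explicitly. Fix a small $\eta>0$, abbreviate $\xi=\psi(\eta)$ and $\ell=\ell(\eta)$, and set
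$$v_\pm=(\eta-\ell\xi,\ \pm\ell,\ -1),\qquad n_\pm=(1,\ \pm\xi,\ \eta).$$
Concavity gives $\psi(\eta')\le\xi+(\eta'-\eta)/\ell$ for all $\eta'\ge0$, which says that $v_\pm\in C_\omega$. Also $n_\pm\in C_\omega^\circ$ and $\langle n_\pm,v_\pm\rangle=0$. Therefore $n_\pm\in N_{C_\omega}(v_\pm)$. Define
$$\lambda=\frac1{1+\eta(\eta-\ell\xi)},\qquad a(\eta)=\frac{\lambda\eta\ell}{1-\lambda\xi},$$
$$z=\lambda\eta\,(\eta-\ell\xi,\ 0,\ -1),\qquad p=(1-\lambda\xi)e_2.$$
Substitution gives
$$z\pm a(\eta)p=\lambda\eta\,v_\pm,\qquad e_1-z\pm(e_2-p)=\lambda n_\pm.$$
As $\eta\to0$, $\ell$ stays bounded, $\xi\to0$ and $\lambda\to1$. So $(a(\eta),z,p)$ is balanced for small $\eta$, and
$$a(\eta)\sim\omega^{-1}(\eta),\qquad\|z_{a(\eta)}\|\sim\eta.$$
For small $\eta$, the function $a(\eta)$ is continuous and positive, and it tends to zero with $\eta$. Hence every small $a$ equals $a(\eta)$ for some $\eta$, and $\eta\to0$ as $a\to0$. By (2.2), $\|z_a\|\sim\omega(a)$.

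Since $\omega(a_n)\ge ca_n$, the exponential term in (3.6) is negligible. We conclude that $\|x_n\|\sim\omega(a_n)\sim\omega(\alpha_n)$. □

We turn to the geometric property behind the exponent. Define
$$\sigma(v)=\sup_{y\in C}\langle v,y-x^*\rangle\in[0,\infty],\qquad r(m,w)^2=\|m-m^*\|^2+\sigma(m+w)+\sigma(m-w).$$
The residual $r(m,w)$ vanishes exactly when $m=m^*$ and $w\in S$. For $0<h\le1$ and $R>0$, consider the following condition.

**E$(h,R)$.** There is $\kappa$ such that $\operatorname{dist}(w,S)\le\kappa\,r(m,w)^h$ whenever $\|w\|\le R$ and $r(m,w)\le1$.

It involves only $C$, $x^*$ and $F(x^*)$, and does not depend on how $F$ is split.

**Theorem 3.2.** *Assume A, B and E$(h,R)$ for some $R>\|G(x^*)\|$. Then*
$$\|z_a-x^*\|=O\big(a^{1/(2-h)}\big),\qquad\|x_n-x^*\|=O\big(\alpha_n^{1/(2-h)}\big).$$

*Proof.* Put $r_b=r(m_b,w_b)$ and $d_0=\operatorname{dist}(G(x^*),S)$. Apply Lemma 3.2 to $(0,x^*,G(x^*)-P_SG(x^*))$ and $(b,z_b,p_b)$. Normal vectors at $x^*$ have nonpositive inner product with $z_b\pm bp_b-x^*$, so
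$$2\Gamma\ge\sum_\pm\langle m_b\pm w_b,\ z_b\pm bp_b-x^*\rangle=\sigma(m_b+w_b)+\sigma(m_b-w_b).$$
Moreover, $\mu\|z_b-x^*\|\le\|m_b-m^*\|\le L\|z_b-x^*\|$. Hence
$$c\,r_b^2\le b\big(d_0^2-\|p_b\|^2\big)+Kb^2. \tag{3.10}$$
In particular, $r_b\to0$ and $\|p_b\|^2\le d_0^2+Kb$. By (3.2), $\|w_b\|\le R$ for small $b$, and then
$$d_0\le\|G(x^*)-G(z_b)\|+\|p_b\|+\operatorname{dist}(w_b,S)\le\|p_b\|+Kr_b^h.$$
Thus $d_0^2-\|p_b\|^2\le Kr_b^h$, and (3.10) becomes $r_b^2\le K(br_b^h+b^2)$. It follows that $r_b\le Kb^{1/(2-h)}$, which proves the first estimate.

The upper bound for $\|p_b\|^2$ and the lower bound for $\|p_{2b}\|^2$ now give
$$D(b)\le\|p_b\|^2-\|p_{2b}\|^2+Kb\le K(b+r_{2b}^h)\le Kb^{h/(2-h)}.$$
By (3.5) and $1/n\le Ka_n$, we get $\|x_n-z_{a_n}\|^2\le Ka_n^{2/(2-h)}$. □

At the apex of a cone there is a converse, when the estimate is required uniformly over splittings.

**Theorem 3.3.** *Let $C$ be a closed convex cone, $m^*\in C^\circ$ and $F(x)=x-m^*$, so that $x^*=0$. Let $z_a(g)$ be the fixed point of $T_a$ for $G\equiv g$. For $0<h\le1$, the following are equivalent.*

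(i) *E$(h,R)$ holds for every $R$.*

(ii) *For every $R$ there is $K_R$ such that $\|z_a(g)\|\le K_Ra^{1/(2-h)}$ whenever $\|g\|\le R$ and $0<a\le1/2$.*

*Proof.* Here $r(m,w)=\|m-m^*\|$ if $m\pm w\in C^\circ$, and $r(m,w)=\infty$ otherwise. Also $z_a=m^*-m_a$ and $p_a=g-w_a$. If $m\pm w\in C^\circ$, Lemma 2.1(iv) gives
$$\langle(m\pm w)-(m_a\pm w_a),\ z_a\pm ap_a\rangle\le0.$$
Averaging, $\langle m-m_a,m^*-m_a\rangle+a\langle w-w_a,g-w_a\rangle\le0$. This is the optimality condition for a convex quadratic problem, and shows that
$$J(a):=\frac{\|z_a\|^2}a+\|p_a\|^2=\min_{m\pm w\in C^\circ}\Big\{\frac{\|m-m^*\|^2}a+\|w-g\|^2\Big\}. \tag{3.11}$$

Assume (i), and let $\|g\|\le R$. Testing (3.11) with $(m^*,P_Sg)$ gives
$$J(a)\le\operatorname{dist}(g,S)^2\le\big(\|p_a\|+\operatorname{dist}(w_a,S)\big)^2.$$
By (3.2), both terms in the last bracket are at most $R$. Therefore
$$\|z_a\|^2\le3Ra\operatorname{dist}(w_a,S)\le3R\max\{\kappa,R\}\,a\|z_a\|^h,$$
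which proves (ii).

Assume (ii). As $a\to0$, we have $m_a\to m^*$, and all weak cluster points of the bounded family $w_a$ lie in $S$. So $\liminf_{a\to0}J(a)\ge\operatorname{dist}(g,S)^2$. Also, (3.11) gives $J(a/2)\le J(a)+\|z_a\|^2/a$. Iterating and using (ii), we obtain, uniformly for $\|g\|\le R+1$,
$$\operatorname{dist}(g,S)^2\le J(a)+Ka^{h/(2-h)}.$$
Let $\|w\|\le R$, $r=r(m,w)\le1$ and $\delta=\operatorname{dist}(w,S)>0$, so that $r>0$. Choose $g=w+(w-P_Sw)/\delta$. Then $\operatorname{dist}(g,S)=1+\delta$, while $J(a)\le r^2/a+1$ by (3.11). Thus
$$2\delta\le r^2/a+Ka^{h/(2-h)}.$$
The choice $a=r^{2-h}/2$ gives $\delta\le Kr^h$. □

## 4. Further remarks

**Remark 4.1.** The affine problems used above are representative. Given data satisfying B on any $C$, let $\tilde z_a$ be the fixed point for $\tilde F(x)=F(x^*)+x-x^*$ and $\tilde G\equiv G(x^*)$. Put $e=\|z_a-x^*\|$ and $\tilde e=\|\tilde z_a-x^*\|$. For $a\le\min\{\bar a,1/2\}$, inequality (2.1) gives
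$$\mu e^2+\tilde e^2\le(1+L)e\tilde e+\tfrac14aL^2e^2.$$
Hence $\tilde e/(1+L)\le e\le2(1+L)\tilde e/\mu$. Up to these constants, the constant-step error depends only on $C$, $x^*$, $F_1(x^*)$ and $F_2(x^*)$.

**Remark 4.2.** For the data of Theorem 3.1(ii), a step of (PSM) equals $T_{\lambda_n}$ and a step of (SPPM) equals $T_{r_n/(1+r_n)}$. The proof of Lemma 3.3 also applies when $\alpha_n=a_n$. So both methods exhibit every rate allowed by (D) when $\lambda_n$, respectively $r_n/(1+r_n)$, equals $\beta n^{-\theta}$ with $0<\theta<1$.

**Remark 4.3.** Theorem 3.1 does not classify rates faster than $\alpha_n$, and these do occur. If $x^*\in\operatorname{int}C$, both projections are eventually inactive and the error is $O(e^{-cn^{1-\theta}})$. This agrees with the very small errors reported in [8] for Data 1, whose solution is interior. Our results do not cover $\theta=1$, inexact subgradients, or subgradient selections that are not Lipschitz.

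## 5. Examples

**Corollary 5.1.** *Assume A and B, with $H$ finite-dimensional.*

(i) *If $C$ is a polyhedron, then $\|x_n-x^*\|=O(\alpha_n)$.*

(ii) *If $C$ is the cone $\mathbb S^d_+$ of positive semidefinite matrices with the Frobenius norm, $d\ge2$, then $\|x_n-x^*\|=O(\alpha_n^{2/3})$. If moreover $x^*+F(x^*)$ is positive definite, then $\|x_n-x^*\|=O(\alpha_n)$.*

(iii) *If $C$ is semialgebraic, then $\|x_n-x^*\|=O(\alpha_n^\gamma)$ for some $\gamma>1/2$.*

*The order $\alpha_n$ in (i) and the order $\alpha_n^{2/3}$ in (ii) are attained. Every rational exponent in $(1/2,1]$ is attained on a semialgebraic cone in $\mathbb R^3$.*

*Proof.* We verify E$(h,R)$ and apply Theorem 3.2. Let
$$\Pi=\{(m,w,s):\ \sigma(m+w)+\sigma(m-w)\le s\}.$$
In case (i), $\Pi$ is a polyhedron. Lemma 2.2(i), applied to $(m,w,s)\mapsto(m-m^*,s)$, gives $\operatorname{dist}(w,S)\le K(r+r^2)$, where $r=r(m,w)$. So $h=1$ works.

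In case (iii), the part of $\Pi$ where $\|w\|\le R$, $\|m-m^*\|\le1$ and $s\le1$ is compact and semialgebraic. Lemma 2.2(ii), applied to $\operatorname{dist}(w,S)$ and $\|m-m^*\|^2+s$, gives some $h>0$.

In case (ii), write $Z^*=F(x^*)$, $Z=-m$ and $W=w$. Then $S=\{W:Z^*\pm W\succeq0\}$. Let $\|W\|\le R$ and $r\le1$. Finiteness of $r$ means that $Z\pm W\succeq0$, and
$$r^2=\|Z-Z^*\|^2+2\langle Z,x^*\rangle.$$
Use block notation, with index 1 for the range of $Z^*$ and index 2 for its kernel. Put $\tau=\operatorname{tr}Z_{22}\le\sqrt d\,r$. Every $Y\succeq0$ satisfies
$$\|Y_{12}\|^2\le\operatorname{tr}Y_{11}\operatorname{tr}Y_{22},\qquad\|Y_{22}\|\le\operatorname{tr}Y_{22}.$$
The matrices $Y=Z\pm W$ are bounded and have $\operatorname{tr}Y_{22}\le2\tau$. Hence $\|W_{12}\|+\|W_{22}\|\le K\sqrt\tau$.

If $Z^*\ne0$, let $\lambda$ be its least positive eigenvalue. Then $Z_{11}^*\pm W_{11}\succeq-(r/\lambda)Z^*_{11}$, so $\operatorname{diag}(W_{11}/(1+r/\lambda),0)\in S$. If $Z^*=0$, the first block is absent. In both cases,
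$$\operatorname{dist}(W,S)\le K(r+\sqrt\tau),$$
which gives $h=1/2$. If $x^*+Z^*\succ0$, then $x^*=\operatorname{diag}(0,x^*_{22})$ with $x^*_{22}\succ0$. So $\tau\le K\langle Z,x^*\rangle\le Kr^2$, which gives $h=1$.

Sharpness follows from Theorem 3.1(ii). For $\omega(a)=a^\gamma$ with $1/2<\gamma\le1$, the function $\psi$ is a multiple of $\eta^{2-1/\gamma}$. So $C_\omega$ is semialgebraic for rational $\gamma$, and polyhedral for $\gamma=1$.

For $\omega(a)=(a^2/2)^{1/3}$ we get $\psi(\eta)=\sqrt{2\eta}$. The isometry
$$u\mapsto-\begin{pmatrix}u_1&u_2/\sqrt2\\u_2/\sqrt2&u_3\end{pmatrix}$$
then maps $C_\omega$ onto $\mathbb S_+^2$, and $\|x_n-x^*\|\sim2^{-1/3}\alpha_n^{2/3}$. Padding the constant matrices and the starting point with zeros gives the same example in every $\mathbb S^d_+$. □

The last result shows that the dimension in Theorem 3.1(ii) cannot be lowered.

**Proposition 5.1.** *Assume A and B, with $H=\mathbb R^2$. Then $\|z_a-x^*\|=O(a)$. If $\theta\le2/3$, then also $\|x_n-x^*\|=O(\alpha_n)$.*

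*Proof.* A closed convex planar set with empty interior is polyhedral, and this case was treated above. So let $C$ contain a closed ball with center $u_0$ and radius $\varrho>0$. Put $y_\pm=z_a\pm ap_a$ and $n_\pm=m_a\pm w_a$. We have $\langle n_\pm,y_\pm-u_0\rangle\ge\varrho\|n_\pm\|$ and $y_\pm\to x^*$. Hence, for small $a$,
$$\langle n_\pm,x^*-u_0\rangle\ge\tfrac\varrho2\|n_\pm\|. \tag{5.1}$$

We first find $y\in C$ with $m_a\in N_C(y)$ and $\|y-z_a\|\le Ka$. If $n_+$ and $n_-$ are linearly dependent, then by (5.1) they lie on one ray, and one of $y_\pm$ works.

Otherwise, the supporting half-planes at $y_\pm$ form a wedge that contains $C$ and has $y_\pm$ on its two edges. Let $q$ be its vertex. By (5.1), the angle at $q$ is bounded below independently of $a$. Since $\|y_+-y_-\|\le Ka$, the law of cosines shows that the triangle $\operatorname{conv}\{q,y_+,y_-\}$ has diameter $O(a)$. The function $\langle m_a,\cdot\rangle$ strictly decreases along both edges away from $q$. So this triangle contains every $u\in C$ with $\langle m_a,u\rangle\ge\max_\pm\langle m_a,y_\pm\rangle$. It therefore contains a maximizer $y$ of $\langle m_a,\cdot\rangle$ over $C$, as required.

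By B2 and the monotonicity of $N_C$,
$$\mu\|z_a-x^*\|^2\le\langle m^*-m_a,z_a-x^*\rangle\le\langle m^*-m_a,z_a-y\rangle\le Ka\|z_a-x^*\|.$$
This proves the first assertion.

For the second, insert $\|p_a\|^2-\|p_b\|^2\le2P\|p_a-p_b\|$ in Lemma 3.2. Young's inequality gives $\|z_a-z_b\|^2\le K(b-a)^2/b$ for $a<b$. Thus $\delta_k^2\le Ka_k/k^2$ in (3.8), and Lemma 2.3 yields
$$\|x_n-z_{a_n}\|^2\le K\big(a_n^2+n^{-2}a_n^{-1}\big).$$
This is $O(a_n^2)$ when $\theta\le2/3$. □

## 6. Conclusions

On Lipschitz strongly monotone problems with stepsizes of order $n^{-\theta}$, $0<\theta<1$, averaging the projections makes the convergence rate depend on the geometry of the feasible set. Among the rate functions of Definition 2.1, condition (D) is the only restriction, and three dimensions suffice to realize every rate it allows. Error bounds for the decompositions of the optimal normal vector give explicit exponents, including the sharp value $2/3$ on semidefinite cones. We leave open whether Proposition 5.1 extends to $2/3<\theta<1$, and which rates occur when the subgradients are not Lipschitz.
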